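# How Long Does Crowding-Out Take? The Exact Time Exponent of the Attention Stage under a Dominant Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Crowding-Out (CCO) is the process by which gradient descent moves a two-key attention model onto a cause and away from its descendant. We bound the duration of its attention stage. In this stage the head is frozen and the query is trained with a small constant step. We assume that attending to the cause helps on all $n$ samples, by comparable amounts.

Let $\gamma$ be the normalized margin that the positional encodings supply. For $1/3<\gamma<1/\sqrt2$, in the limit where one coordinate dominates the content of the keys, the worst-case number of steps has exponent exactly
$$A(\gamma)=\frac{2\gamma}{3\gamma-1}\quad(\gamma\le\tfrac12),\qquad A(\gamma)=\frac1{2\gamma^2}\quad(\gamma\ge\tfrac12)$$
in $n$. For arbitrary keys in any dimension, we determine the exponent up to an absolute constant factor. At $\gamma=1/3$ the worst-case time lies between $e^{cn}$ and $\exp(n^C)$, and below $1/3$ it is infinite.

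The lower bounds come from causal chains that satisfy the original dominance conditions, after one unsatisfiable clause is repaired. Stronger dominance does not remove them.

## 1 Introduction

Anonymous (2026), the *source paper* below, studies a Transformer module trained on a causal chain $\mathbf x\to y\to\mathbf z$. Training has three stages. The head first grows along a dominant causal coordinate. The query is then trained, with the head frozen, until attention leaves the descendant $\mathbf z$. Finally the head is refitted.

The second stage is the one that removes the descendant. Positional encodings make the two keys separable, and the source paper concludes that the query follows the max-margin direction and selects the cause on every sample. Its main theorem prescribes a horizon for this stage that does not depend on $n$.

The loss of this stage is bounded, however. A sample that attends strongly to the wrong key has almost no gradient, so the other samples can push it further in the wrong direction for a long time. This leads to our question:

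*How many steps does crowding-out need in the worst case, and how does this depend on the positional encodings?*

Let $\mathbf s$ be the difference of the two encodings, let $R$ bound $\|\mathbf x-\mathbf z\|$, and put
$$\gamma=\frac{\|\mathbf s\|}{\sqrt{\|\mathbf s\|^2+R^2}}.$$
Under the assumptions of Section 4.1, the answer is as follows.

| $\Vert\mathbf s\Vert/R$ | $\gamma$ | Worst-case time |
|---|---|---|
| below $1/\sqrt8$ | below $1/3$ | infinite |
| $1/\sqrt8$ | $1/3$ | between $e^{cn}$ and $\exp(n^C)$ |
| $(1/\sqrt8,\,1/\sqrt3]$ | $(1/3,\,1/2]$ | $n^{2\gamma/(3\gamma-1)}$ |
| $[1/\sqrt3,\,1)$ | $[1/2,\,1/\sqrt2)$ | $n^{1/(2\gamma^2)}$ |
| at least $1$ | at least $1/\sqrt2$ | $0$ |

The two exponents are exact in the limit of a dominant coordinate. For arbitrary keys they are correct up to an absolute constant factor. The dependence on $\gamma$ is steep: margins $0.5$, $0.4$ and $0.35$ give exponents $2$, $4$ and $14$.

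### 1.1 Our Contribution

- We prove a dimension-free upper bound for every $\gamma\ge1/3$, polynomial in $n$ when $\gamma>1/3$ (Theorem 1). It extends to any initial query and to any number of rival keys with equal values.
- We sharpen the exponent to $A(\gamma)$ when one coordinate dominates (Theorem 2).
- We construct causal chains that attain this exponent, need exponential time at $\gamma=1/3$, and never crowd out below it (Theorem 3).

## 2 Related Work

**Implicit Bias on Separable Data.** For the logistic loss, gradient descent converges to the max-margin direction (Soudry et al., 2018). Classifying all samples takes a number of steps nearly linear in $n$, at every fixed positive margin (Ji & Telgarsky, 2018; Shamir, 2020). Shamir's lower bound uses a rare group of samples, as ours does. We borrow the normalized clock and the logarithmic potential used in this literature (Nacson et al., 2019; Ji & Telgarsky, 2021). For convex losses that potential increases. Here it can fall and rise repeatedly, which is the main difficulty.

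**Token Selection.** Tarzanagh et al. (2023) show that attention can converge to locally optimal tokens. When the non-optimal tokens have equal scores, they prove global convergence for a single training sequence. Vasudeva et al. (2024) obtain global rates for normalized gradient descent under equal scores and nearly orthogonal tokens. Theorem 1 replaces these restrictions on the sample size and the geometry by a margin condition.

**Bounded Losses and Binary Rewards.** Sigmoid units have long been known to fail on separable data (Brady et al., 1989). The closest recent work is *Solvable Yet Lost* (arXiv:2612.42525), which studies log-linear policies with binary rewards in terms of the same normalized margin. Its one-token case has the form of our normalized problem with a linear sample loss. We have consulted only its problem formulation, and we claim no priority for the existence or the location of a critical margin. Our contribution is the time complexity. We know of no earlier determination of the exponent.

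## 3 Delayed Crowding-Out

This section is informal. All proofs are in the appendix.

### 3.1 Why the Delay Arises

Suppose that $n-1$ samples have key difference $\mathbf c_+$ and one has key difference $\mathbf c_-$, with
$$\mathbf c_-^\top\mathbf c_+=-\theta\|\mathbf c_+\|^2,\qquad\theta>0.$$
The majority drives its own logit to about $\log t$, and so drives the rare logit to about $-\theta\log t$. The two groups then contribute gradients of sizes $t^{-1}$ and $t^{-\theta}/n$. For $\theta<1$, the rare sample is ignored until $t\approx n^{1/(1-\theta)}$. The largest $\theta$ compatible with margin $\gamma$ gives the exponent $A(\gamma)$.

The upper bounds must also exclude cascades, in which the recovery of one sample pushes others deeper.

### 3.2 Separability Alone Does Not Ensure Crowding-Out

After its equation (26), the source paper infers from a vanishing gradient that all logits tend to $+\infty$. The gradient also vanishes when some logits tend to $-\infty$. Soudry et al. (2018) exclude this by an assumption on the left tail of the loss, and the attention loss violates that assumption. Theorem 3(c) shows that the conclusion is false in general. Theorem 1 restores convergence to the max-margin direction for $\gamma\ge1/3$.

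## 4 Theoretical Analysis of the Crowding-Out Time

### 4.1 Problem Setup

#### 4.1.1 Data Generative Process

We use the bounded chain of the source paper:
$$y=\mathbf x^\top(\mathbf w^*)^{\odot2}+\epsilon,\qquad \mathbf z=f(y)+\boldsymbol\xi .$$
Here $\mathbf x,\mathbf z\in\mathbb R^d$, $\mathbb E[\mathbf x\mathbf x^\top]=\mathrm{diag}(a,1,\dots,1)$, $\mathbf w^*$ is binary with $w_1^*=1$, and $f$ is Lipschitz. The noise $\epsilon$ is centered and independent of $\mathbf x$, and $\boldsymbol\xi$ is independent of $y$. Throughout, $\|\mathbf x-\mathbf z\|\le R$.

#### 4.1.2 Model Architecture

Sample $i$ has key difference $\mathbf k^i=(\mathbf s,\mathbf x^i-\mathbf z^i)$. With $\sigma$ the logistic function,
$$p_i=\sigma(\tilde{\mathbf v}^\top\mathbf k^i),\qquad \hat y^i=\big(p_i\mathbf x^i+(1-p_i)\mathbf z^i\big)^\top\mathbf w^{\odot2}.$$
The loss is $\frac1{2n}\sum_i(\hat y^i-y^i)^2$.

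Stage 1 keeps $\tilde{\mathbf v}=\mathbf 0$, starts from $w_j=\alpha$, and repeats
$$\mathbf w\leftarrow\mathbf w-\frac\eta n\sum_i(\hat y^i-y^i)\,\frac{\mathbf x^i+\mathbf z^i}{2}\odot\mathbf w$$
until $w_1\ge1/4$. Stage 2 freezes $\mathbf w$ and runs gradient descent on $\tilde{\mathbf v}$ with step $\beta_0$. Stage 3 does not change the query.

From now on $t$ counts the steps of Stage 2. The **crowding-out time** $T_{\rm co}$ is the least $T$ such that $p_i^t\ge1/2$ for all $i$ and all $t\ge T$.

#### 4.1.3 Conditions

Condition 1 of the source paper reads
$$\mathbb E[y(x_1+z_1)]>\tfrac2{15}\mathbb E(x_1+z_1)^2+\max_{j>1}\Big(4\big|\mathbb E[y(x_j+z_j)]\big|+\tfrac18\mathbb E[(x_1+z_1)(x_j+z_j)]\Big).$$
Its Condition 2 requires, on every sample, that $x_1-z_1$ be bounded away from zero and have the sign of $x_1$, and that
$$\tfrac34|x_1|\ge rB_{\mathbf x}+B_\epsilon+\tau_2 .$$
Here $r\ge1$ is the sparsity, $B_{\mathbf x}$ bounds all the $|x_j|$, $B_\epsilon$ bounds $|\epsilon|$, and $\tau_2>0$.

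As printed, this inequality cannot hold, since $|x_1|\le B_{\mathbf x}$. The source proof uses $B_{\mathbf x}$ there only to bound the coordinates $j\ge2$. We call the condition with this reading **Condition 2′**.

For the frozen head, define
$$E_i=y^i-(\mathbf x^i)^\top\mathbf w^{\odot2},\qquad G_i=(\mathbf x^i-\mathbf z^i)^\top\mathbf w^{\odot2},\qquad\Gamma=\max_i(E_iG_i+G_i^2).$$
The loss of sample $i$ is $\frac12(E_i+(1-p_i)G_i)^2$.

**Condition A (the cause helps on every sample).** *For some $\kappa\ge1$ and all $i$, $E_iG_i\ge\Gamma/\kappa>0$.*

This is the property that the source paper derives in its Lemma 9. It follows from Condition 2′ when $w_1\in[1/4,1/2]$ and the other weights are small enough.

**Condition B (dominant coordinate).** *For some $\varrho\in[0,1]$ and all $i$, $\|(\mathbf x^i-\mathbf z^i)_{2:d}\|\le\varrho R$.*

We always assume that the normalized step
$$\beta=\beta_0\,\Gamma\,(\|\mathbf s\|^2+R^2)$$
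lies in $(0,1]$.

### 4.2 Main Result

Our first theorem places no restriction on the geometry of the keys beyond the margin.

**Theorem 1 (Every dimension).** *Assume Condition A and $\gamma\ge1/3$, and let $L=\log(16\kappa^2n)$. There are an absolute constant $C$ and a time $T\ge T_{\rm co}$ such that*
$$\beta T\le\exp\left(\frac{CL}{3\gamma-1+e^{-CL}}\right).$$
*For $t>T$ and all $i$,*
$$1-p_i^t\le\min\Big\{\frac18,\ \frac{72\kappa^3n}{\beta(t-T)}\Big\}.$$
*The query converges in direction to the max-margin separator of the $\mathbf k^i$.*

To state the exact exponent, define
$$\theta=\begin{cases}\dfrac{1-\gamma}{2\gamma},&0<\gamma\le\frac12,\\[2mm]1-2\gamma^2,&\frac12\le\gamma<\frac1{\sqrt2},\end{cases}\qquad\qquad A(\gamma)=\frac1{1-\theta}\quad\text{for }\gamma>\tfrac13 .$$

**Theorem 2 (Exact exponent).** *Assume Conditions A and B, $n\ge2$, and $1/3<\gamma<1/\sqrt2$. There is $C=C(\gamma,\kappa)$ such that*
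$$\beta T_{\rm co}\le n^{A(\gamma)+C\varrho}\,e^{C\sqrt{\log n}}.$$

**Theorem 3 (Lower bounds).** *Fix $d\ge1$ and $0<\gamma<1/\sqrt2$. There are $c,C>0$, depending only on $\gamma$, with the following property. For all $\varrho,\pi\in(0,c]$ there are a bounded causal chain, encodings with margin $\gamma$, and a set of rare inputs of probability $\pi$ such that:*

- *Conditions 1, 2′ and B hold.*
- *For every $\alpha\in(0,1/4)$ and all small enough $\eta$, Stage 1 ends with a head that satisfies Condition A with $\kappa\le C$.*

*Suppose that at most $2\pi n$ training samples are rare. Then $p^t<1/2$ on every rare input, in training or at test time, for all $t\ge1$ in the following ranges:*

*(a) $1+5\beta t\le(c/\pi)^{A(\gamma)-C\varrho}$, if $\gamma>1/3$;*

*(b) $\log(1+5\beta t)\le c/\pi$, if $\gamma=1/3$ and $\varrho\le\pi$;*

*(c) all $t\ge1$, if $\gamma<1/3$. In this case $p^t\to0$ on the rare inputs.*

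Take $\pi=1/n$. With probability at least $1/e$, exactly one of $n$ independent samples is rare. Part (a) then gives
$$\beta T_{\rm co}\gtrsim n^{A(\gamma)-C\varrho},$$
which matches Theorem 2 as $\varrho\to0$. It also shows that the exponent $C/(3\gamma-1)$ in Theorem 1 is optimal up to an absolute factor for $\gamma<1/\sqrt2$. Part (b) and Theorem 1 give the critical row of the table.

The last row is immediate. If $\|\mathbf s\|\ge R$, then $(\mathbf k^i)^\top\mathbf k^j\ge0$ for all $i,j$, so no logit ever decreases.

## 5 Further Discussion

**How Far CCO Can Be Improved.** For $1/3<\gamma<1/\sqrt2$, the data bounds in Theorem 3 do not depend on $\pi$, and $A(\gamma)>1$. Hence neither the $n$-independent horizon in the source paper's Theorem 1 nor the horizon of order $\sqrt n$ in its appendix suffices.

For $\gamma<1/3$, fix $\pi$. With probability at least $1-e^{-\pi n/3}$, a fraction $\pi$ of test inputs prefers the descendant at every horizon. The test-time attention guarantee of its Theorem 2 therefore fails under the repaired conditions.

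**Dominance Does Not Help.** In our examples the label noise may be arbitrarily small and the descendant may be independent of $y$. The delay comes from the size of the encodings relative to the content. Scaling the cause up while keeping the encodings fixed lowers $\gamma$.

**Limits of Our Results.** We prove the exact exponent only as $\varrho\to0$, and do not know whether it equals $A(\gamma)$ for arbitrary keys. The constant in Theorem 1 is very large and has not been optimized. At $\gamma=1/3$ a gap remains between $e^{cn}$ and $\exp(n^C)$. We make no claim about the accuracy of Stage 3 or about training the head and query simultaneously.

## 6 Conclusion

Even when the cause helps on every sample, crowding-out has a worst-case cost set by the positional encodings. Under a dominant coordinate, its exponent in the sample size is $A(\gamma)$. This exponent diverges as $\|\mathbf s\|$ decreases to $R/\sqrt8$.

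## References

Anonymous. Strong correlations induce cause only predictions in Transformer training. ICLR submission, 2026.

M. Brady, R. Raghavan, and J. Slawny. Back propagation fails to separate where perceptrons succeed. *IEEE Transactions on Circuits and Systems*, 1989.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

O. Shamir. Gradient methods never overfit on separable data. arXiv:2007.00028, 2020.

*Solvable yet lost: A sharp theory of learning from binary rewards.* arXiv:2612.42525.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

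D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.

B. Vasudeva, P. Deora, and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

## A Appendix

### A.1 The Normalized Problem

We work in a more general setting. Fix a unit vector $\mathbf e$, and let
$$\mathcal C=\{\mathbf a:\|\mathbf a\|\le1,\ \mathbf e^\top\mathbf a\ge\gamma\},\qquad\bar\gamma=\sqrt{1-\gamma^2}.$$
Sample $i$ has $K$ key differences $\mathbf a_{i1},\dots,\mathbf a_{iK}\in\mathcal C$. The query is $\bar{\mathbf v}+\mathbf v$, where $\bar{\mathbf v}$ is its initial value. Define
$$\ell_i=-\log\sum_{j}e^{-\mathbf a_{ij}^\top(\bar{\mathbf v}+\mathbf v)},\qquad p_i=\sigma(\ell_i),\qquad q_i=1-p_i,\qquad F=\frac1n\sum_i\phi_i(q_i).$$
Thus $p_i$ is the softmax weight of the correct key. On $[0,1]$ we assume
$$\phi_i(0)=0,\qquad1/\kappa\le\phi_i'\le1,\qquad|\phi_i''|\le1 .$$
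We run $\mathbf v_{t+1}=\mathbf v_t-\beta\nabla F(\mathbf v_t)$ from $\mathbf v_0=\mathbf 0$, with $0<\beta\le1$.

Stage 2 is the case $K=1$, $\bar{\mathbf v}=\mathbf 0$, $\mathbf e=(\mathbf s/\|\mathbf s\|,\mathbf 0)$, with
$$\mathbf a_{i1}=\frac{\mathbf k^i}{\sqrt{\|\mathbf s\|^2+R^2}},\qquad\mathbf v=\sqrt{\|\mathbf s\|^2+R^2}\;\tilde{\mathbf v},\qquad\phi_i(q)=\frac{E_iG_iq+G_i^2q^2/2}{\Gamma}.$$
We prove Theorem 1 in the general setting, with
$$B=\log K+\|\bar{\mathbf v}\|,\qquad L=\log(16\kappa^2n)+B.$$

**Notation.** Let $\mathbf a_i=\nabla\ell_i$. It is a convex combination of the $\mathbf a_{ij}$, so it lies in $\mathcal C$. Put
$$\psi_i=\phi_i'(q_i)p_iq_i,\qquad\Lambda=\frac1n\sum_i\psi_i,\qquad\lambda_i=\frac{\psi_i}{n\Lambda},\qquad\mathbf m=\sum_i\lambda_i\mathbf a_i .$$
Then
$$\frac{e^{-|\ell_i|}}{4\kappa}\le\psi_i\le\min\{e^{-|\ell_i|},\tfrac14\}.\tag{1}$$
The update is $\mathbf v_{t+1}=\mathbf v_t+\nu_t\mathbf m_t$, with $\nu_t=\beta\Lambda_t\le1/4$. We use three quantities:
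$$S_t=\sum_{r<t}\nu_r\ \ \text{(clock)},\qquad h_t=-\log\Lambda_t\ \ \text{(level)},\qquad D_t=\max_{\mathbf a\in\mathcal C}(-\mathbf a^\top\mathbf v_t)\ \ \text{(depth)}.$$
For $t\ge1$ we have $\mathbf v_t/S_t\in\mathcal C$. We omit the index $t$ when it is clear.

Let $T$ be the first time, possibly infinite, at which $F\le1/(8\kappa n)$.

**Lemma 4 (Basic estimates).** *Let $\gamma\ge1/3$.*

*(i) $F_{t+1}\le F_t-\frac\beta2\|\nabla F_t\|^2$ and $\sum_t\nu_t^2\le18$. For $t\ge T$, every $q_i\le1/8$.*

*(ii) For every $i$,*
$$|\mathbf a_i^\top\mathbf v-\ell_i|\le B,\qquad|\ell_i|\ge h-L+B.$$
*Also $\mathbf m^\top\mathbf v\le\lambda_+h+L$, where $\lambda_+=\sum_{\ell_i>0}\lambda_i$.*

*(iii) For $t<T$, we have $D>-L$ and $h\le D_++L$. If also $h>L$, then some sample has $\ell_k<0$ and $\lambda_k\ge e^{h-D-L}$.*

*Proof.* (i) We have $|d\psi_i/d\ell_i|\le5/16$ and $\|\nabla^2\ell_i\|\le1$, so $F$ is $1$-smooth. This gives the descent inequality. Sum it, using $F_0\le1$ and $\|\nabla F\|\ge\Lambda/3$. The last claim follows from $q_i\le\kappa nF$.

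(ii) The quantity $\mathbf a_i^\top(\bar{\mathbf v}+\mathbf v)-\ell_i$ is the entropy of a distribution on $K$ points. This gives the first bound. By (1),
$$e^{h-|\ell_i|+B-L}\le\lambda_i\le e^{h-|\ell_i|}/n.\tag{2}$$
The left inequality and $\lambda_i\le1$ give the second bound. The right inequality gives
$$\lambda_i|\ell_i|\le\lambda_ih+\lambda_i\log\frac1{n\lambda_i}\le\lambda_ih+\frac1n .$$
Hence $\mathbf m^\top\mathbf v\le\lambda_+h+1+B\le\lambda_+h+L$.

(iii) By (ii), $\ell_i\ge-D-B$. If $D\le-L$, then $F\le e^{B-L}$, so $t\ge T$. If all logits are nonnegative, then $\psi_i\ge\phi_i(q_i)/(2\kappa)$, so $\Lambda\ge1/(16\kappa^2n)$ and $h\le L$. Otherwise some $\ell_k<0$ has $|\ell_k|\le D+B$. Then (2) gives $1\ge\lambda_k\ge e^{h-D-L}$. ∎

**Lemma 5 (One step of the level).** *Suppose that all $|\ell_i|\ge\ell_{\min}\ge\log(4\kappa)$ at time $t$. Let $\mathbf m_\pm=\sum_{\pm\ell_i>0}\lambda_i\mathbf a_i$. Then*
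$$h_{t+1}-h_t\ge\nu\big(\|\mathbf m_+\|^2-\|\mathbf m_-\|^2\big)-\tfrac52\nu^2-4\kappa e^{-\ell_{\min}}\nu .$$

*Proof.* Each logit changes by at most $\nu\le1/4$, and the change is within $\nu^2/2$ of $\nu\,\mathbf a_i^\top\mathbf m$. Also
$$-\frac{d\log\psi_i}{d\ell_i}=p_i-q_i+p_iq_i\frac{\phi_i''}{\phi_i'}.$$
During the step, this differs from $\operatorname{sgn}\ell_i$ by at most $3\kappa e^{1/4-\ell_{\min}}\le4\kappa e^{-\ell_{\min}}\le1$. So $Z_i=\log(\psi_i^{t+1}/\psi_i^t)$ satisfies $|Z_i|\le2\nu$ and
$$Z_i\le-\nu\operatorname{sgn}(\ell_i)\,\mathbf a_i^\top\mathbf m+\tfrac12\nu^2+4\kappa e^{-\ell_{\min}}\nu .$$
By Hoeffding's lemma,
$$h_t-h_{t+1}=\log\sum_i\lambda_ie^{Z_i}\le\sum_i\lambda_iZ_i+2\nu^2 .$$
Finally, $(\mathbf m_+-\mathbf m_-)^\top\mathbf m=\|\mathbf m_+\|^2-\|\mathbf m_-\|^2$. ∎

### A.2 Proof of Theorem 1

Lowering $\gamma$ only enlarges $\mathcal C$, so we may assume $1/3\le\gamma\le1/2$. This changes only the constant in the theorem. Put
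$$\delta=\frac{9\gamma^2-1}4\in\Big[\frac{3\gamma-1}2,\ \frac12\Big].$$

**Lemma 6 (Geometry).** *For $\mathbf a,\mathbf a'\in\mathcal C$,*
$$\|\mathbf a\|^2+\mathbf a^\top\mathbf a'\ge\delta,\qquad1+\mathbf a^\top\mathbf a'\ge\tfrac29.\tag{3}$$
*Let $t<T$ and $S\ge10^4L$, and let $\mathbf a_*\in\mathcal C$ attain the depth $D_t$. Then*
$$1-\mathbf a^\top\mathbf a_*\le\frac{10(\mathbf a^\top\mathbf v+D)}S\quad\text{for all }\mathbf a\in\mathcal C,\tag{4}$$
$$D_{t+1}\le D_t-\nu\,\mathbf a_*^\top\mathbf m+\tfrac12\nu^2.\tag{5}$$

*Proof.* Projecting onto $\mathbf e$ gives $\|\mathbf a+\mathbf a'/2\|\ge3\gamma/2$ and $\|\mathbf a+\mathbf a'\|\ge2\gamma$. Expanding the squares proves (3).

Let $\mathbf v_\perp$ be the component of $\mathbf v$ orthogonal to $\mathbf e$, and let $Y=\|\mathbf v_\perp\|$. Since $\mathbf e^\top\mathbf v\ge\gamma S\ge0$, we have $D=\bar\gamma Y-\gamma\,\mathbf e^\top\mathbf v$. As $D>-L$, it follows that
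$$Y\ge\bar\gamma Y\ge S/9-L\ge S/10 .$$
Thus $\mathbf a_*=\gamma\mathbf e-\bar\gamma\mathbf v_\perp/Y$, and
$$\mathbf v=-(Y/\bar\gamma)\,\mathbf a_*+b'\mathbf e\qquad\text{for some }b'\ge0 .$$
Consequently
$$\mathbf a^\top\mathbf v+D=(\mathbf a-\mathbf a_*)^\top\mathbf v\ge(Y/\bar\gamma)(1-\mathbf a^\top\mathbf a_*),$$
which gives (4). For (5), apply $\sqrt{Y^2+u}\le Y+u/(2Y)$ to the new orthogonal component and use $Y\ge1$. ∎

We now bound the clock before time $T$. If $S_t<10^4L$ for all $t<T$, the bound (11) below is immediate. Otherwise, let $t_0<T$ be the first time with $S_t\ge10^4L$. Let $t_1$, possibly infinite, be the first $t\ge t_0$ at which $t=T$ or $D_t\le S_t/500$.

Call a time $t\in[t_0,t_1)$ *high* if $h_t\ge S_t/1000$, and *low* otherwise. Define
$$\omega_t=\begin{cases}\sum_{\ell_i<0}\lambda_i&\text{at high times},\\1&\text{at low times},\end{cases}\qquad\Delta_t=D_t+L-\max\Big\{h_t,\frac{S_t}{1000}\Big\}.$$
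At low times, $\Delta_t\ge S_t/1000$. At high times, Lemma 4(iii) gives $\Delta_t\ge0$ and
$$\omega_t\ge e^{-\Delta_t}.\tag{6}$$

#### A.2.1 Step 1: Recoveries Have a Bounded Budget

We show that
$$\sum_{t_0\le t<t_1}\frac{\omega_t\nu_t}{S_t}\le10.\tag{7}$$
Let $\Phi=\|\mathbf v\|^2/S\ge S/9$. Applying (3) to $\mathbf v/S$ and $\mathbf a_*$ gives $D\le\Phi$.

At a high time, Lemma 4 gives
$$\mathbf m^\top\mathbf v\le(1-\omega)(D+L)+L\le(1-\omega)\Phi+2L .$$
At a low time it gives $\mathbf m^\top\mathbf v\le S/1000+L$. In both cases,
$$\mathbf m^\top\mathbf v-\Phi\le-\omega S/10+2L .$$

The average $\bar{\mathbf m}_t=\mathbf v_t/S_t$ satisfies
$$\bar{\mathbf m}_{t+1}=\bar{\mathbf m}_t+\mu_t(\mathbf m_t-\bar{\mathbf m}_t),\qquad\mu_t=\nu_t/S_{t+1}.$$
Since $4\mu_t^2\le\mu_t/S_t=1/S_t-1/S_{t+1}$, we obtain
$$\|\bar{\mathbf m}_{t+1}\|^2-\|\bar{\mathbf m}_t\|^2\le\frac{2\mu_t(\mathbf m^\top\mathbf v-\Phi)}{S_t}+4\mu_t^2\le-\frac{\omega_t\mu_t}5+5L\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big).$$
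The squared norms lie in $[1/9,1]$. Summing gives $\sum\omega_t\mu_t\le5$. Since $\nu_t/S_t\le2\mu_t$, this proves (7).

#### A.2.2 Step 2: Only Recoveries Can Raise the Potential

Consider a high time. All logits satisfy $|\ell_i|\ge S/1000-L$. Lemma 5 and (5) therefore give
$$\Delta_{t+1}-\Delta_t\le-\nu\mathcal E+3\nu^2+\nu e^{-S/2000},\qquad\mathcal E=\|\mathbf m_+\|^2-\|\mathbf m_-\|^2+\mathbf a_*^\top\mathbf m.\tag{8}$$
Write $\mathbf m_+=(1-\omega)\mathbf P$ and $\mathbf m_-=\omega\mathbf N$, with $\mathbf P,\mathbf N\in\mathcal C$. Using $\|\mathbf N\|\le1$ and rearranging,
$$\mathcal E\ge(1-\omega)^2\big(\|\mathbf P\|^2+\mathbf a_*^\top\mathbf P\big)+\omega(1-\omega)\big(1+\mathbf a_*^\top\mathbf P\big)-\omega\big(1-\mathbf a_*^\top\mathbf N\big).$$
By Lemma 4(ii), every sample with a negative logit has $\mathbf a_i^\top\mathbf v\le L-h$. Thus $\mathbf N^\top\mathbf v+D\le\Delta$. Applying (3) and (4),
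$$\mathcal E\ge(1-\omega)\Big[(1-\omega)\delta+\frac29\omega\Big]-\frac{10\omega\Delta}S\ge(1-\omega)\frac{\delta+\omega}9-\frac{10\omega\Delta}S.\tag{9}$$
The second inequality holds because the bracket is at least $\frac29\max\{\delta,\omega\}$.

At a low time, $D$ increases by at most $\nu$ and the maximum in $\Delta$ does not decrease. So $\Delta_{t+1}-\Delta_t\le\nu$.

Let $\omega_*\in[0,1]$ be any lower bound for $\omega_t$ on $[t_0,t_1)$, and put
$$U_t=\Delta_t+\frac{\delta+\omega_*}9S_t .$$
At high times use (8) and (9). At low times use $\Delta_t\ge S_t/1000$. In both cases,
$$U_{t+1}\le\Big(1+\frac{1000\,\omega_t\nu_t}{S_t}\Big)U_t+3\nu_t^2+\nu_te^{-S_t/2000}.$$
The additive terms have an absolutely bounded sum, and $U_{t_0}\le3\cdot10^4L$. By (7) and the discrete Grönwall inequality,
$$U_t\le C_1L\qquad(t_0\le t<t_1),\tag{10}$$
where $C_1$ is an absolute constant independent of $\omega_*$.

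Apply (10) first with $\omega_*=0$. This gives $\Delta_t\le C_1L$. By (6), we may then apply it again with $\omega_*=e^{-C_1L}$, and obtain
$$S_t\le\frac{9C_1L}{\delta+e^{-C_1L}}\qquad(t_0\le t<t_1).$$

#### A.2.3 Step 3: Completion

Suppose that $t_1\le t<T$ and $D_t\le S_t/500$. By Lemma 4,
$$\mathbf m^\top\mathbf v+D\le2D_++2L\le S/200 .$$
Then (4) gives $\mathbf a_*^\top\mathbf m\ge0.95$, and (5) gives $D_{t+1}\le D_t-\nu_t/2$. The hypothesis therefore persists until time $T$. Since $D_t>-L$, we conclude that $S_t\le2S_{t_1}$ for $t_1\le t<T$.

Combining this with Step 2, there is an absolute constant $C_2$ such that
$$S_t\le S^*:=\frac{C_2L}{\delta+e^{-C_1L}}\qquad(t<T).\tag{11}$$
Because $\nu_t=\beta e^{-h_t}$,
$$\beta T\le(S^*+1)\exp\Big(\sup_{t<T}h_t\Big).\tag{12}$$
Before time $T$ we have $h_t\le D_++L\le S^*+L$. This proves the time bound.

**Rate.** For $t\ge T$ all logits are positive, so $\|\nabla F\|\ge\Lambda/3\ge F/(6\kappa)$. The descent inequality gives
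$$\frac1{F_{t+1}}\ge\frac1{F_t}+\frac\beta{72\kappa^2}.$$
Together with $q_i\le\kappa nF$, this gives the stated rate.

**Direction.** All logits tend to $+\infty$, so $S_t\to\infty$. Lemma 5 and the Cauchy–Schwarz inequality give
$$h_t\ge\sum_{r<t}\nu_r\|\mathbf m_r\|^2-o(S_t)\ge S_t\|\bar{\mathbf m}_t\|^2-o(S_t).$$
Also $\mathbf a_{ij}^\top\mathbf v_t\ge\ell_i-B\ge h_t-L$ for all $i,j$.

Let $\mathbf m^*$ be the minimum-norm point of the convex hull of the $\mathbf a_{ij}$. The last two bounds give $(\mathbf m^*)^\top\bar{\mathbf m}_t\ge\|\bar{\mathbf m}_t\|^2-o(1)$. Minimality gives $(\mathbf m^*)^\top\bar{\mathbf m}_t\ge\|\mathbf m^*\|^2$. Adding these shows that $\bar{\mathbf m}_t\to\mathbf m^*$, whose direction is the max-margin direction. ∎

### A.3 Proof of Theorem 2

Here $K=1$ and $B=0$, and constants may depend on $\gamma$ and $\kappa$. By (11), $S_t\le\bar S$ for all $t\le T$, for some $\bar S$ with $1\le\bar S\le CL$.

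Let $\mathbf e_1$ be the unit vector of the first content coordinate. Condition B gives
$$\mathbf a_i=\gamma\mathbf e+\bar\gamma u_i\mathbf e_1+\mathbf r_i,\qquad|u_i|\le1,\qquad\mathbf r_i\perp\mathbf e,\mathbf e_1,\qquad\|\mathbf r_i\|\le\varrho .$$
Put
$$b_t=\gamma^2S_t,\qquad\zeta_t=\bar\gamma\,\mathbf e_1^\top\mathbf v_t,\qquad\bar u_t=\sum_i\lambda_iu_i,\qquad\varepsilon_0=\varrho^2\bar S .$$
Then, for $t\le T$,
$$\zeta_{t+1}=\zeta_t+\bar\gamma^2\nu_t\bar u_t,\qquad|\ell_i-b_t-u_i\zeta_t|\le\varepsilon_0 .$$
Let $\hat D_t=|\zeta_t|-b_t$. Every logit is at least $-\hat D_t-\varepsilon_0$, so the proof of Lemma 4(iii) gives
$$h_t\le L+(\hat D_t)_++\varepsilon_0\qquad(t<T).\tag{13}$$

The value of $\theta$ enters through the inequality
$$\bar\gamma^2u(1-\theta u)\le(1+\theta)\gamma^2\qquad(0\le u\le1).\tag{14}$$
For $\gamma\le1/2$, the left side is largest at $u=1/(2\theta)$, where both sides equal $\gamma(1+\gamma)/2$. For $\gamma\ge1/2$, it is largest at $u=1$, where both sides equal $2\gamma^2\bar\gamma^2$.

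We now bound $\max_{t<T}\hat D_t$. We may assume that this maximum exceeds $1$. Let $t+1$ be the first time at which it is attained. By symmetry we may assume $\zeta_{t+1}>0$, and then $\zeta_t>0$ too.

Since $\hat D$ increases at step $t$, we have $\bar u_t\ge\gamma^2\ge1/9$. Therefore the set $I=\{i:u_i>0\}$ has $\lambda$-weight at least $1/9$ at time $t$. Define
$$\varphi(\zeta)=-\log\Big(\frac1n\sum_{i\in I}e^{-u_i\zeta}\Big).$$
Then $\varphi(0)\ge0$ and $0<\varphi'\le1$. By (1), $\Lambda_t\le9e^{\varepsilon_0-b_t-\varphi(\zeta_t)}$. Hence
$$b_t+\varphi(\zeta_t)\le h_t+\varepsilon_0+3.\tag{15}$$

**A speed limit that depends only on $\zeta$.** Consider any time $r\le t$ with $\zeta_r>0$. For $i\in I$ we have $b_r+u_i\zeta_r\ge0$. By (1), the conditional weights $\lambda(\cdot\mid I)$ are therefore at most $e^J$ times the probability weights proportional to $e^{-u_i\zeta_r}$, where
$$J=\log(4\kappa)+2\varepsilon_0 .$$
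Set $\tau=\sqrt{J\bar S}\ge1$. By Jensen's inequality,
$$\tau\bar u_r\le\log\sum_{i\in I}\lambda(i\mid I)\,e^{\tau u_i}\le J+\varphi(\zeta_r)-\varphi(\zeta_r-\tau).$$
Thus $\bar u_r\le g(\zeta_r)$, where
$$g(\zeta)=\min\Big\{1,\ \frac{J+\varphi(\zeta)-\varphi(\zeta-\tau)}\tau\Big\}.$$
The function $g$ takes values in $[0,1]$ and is $1$-Lipschitz. For $0\le\zeta\le\bar S$,
$$\int_0^\zeta g\le\frac{J\bar S}\tau+\frac1\tau\int_{\zeta-\tau}^\zeta\varphi-\frac1\tau\int_{-\tau}^0\varphi\le\varphi(\zeta)+2\tau.\tag{16}$$

**A potential that ignores recoveries.** While $\zeta_r>0$, define
$$\Xi_r=\int_0^{\zeta_r}(1-\theta g)-(1+\theta)b_r .$$
Consider a step between two positive values of $\zeta$. If $\bar u_r\le0$, then $\Xi$ decreases, because the integrand is nonnegative. If $\bar u_r>0$, then $g\ge\bar u_r-\nu_r$ on the interval traversed, and (14) gives
$$\Xi_{r+1}-\Xi_r\le\nu_r\big[\bar\gamma^2\bar u_r(1-\theta\bar u_r)-(1+\theta)\gamma^2\big]+\nu_r^2\le\nu_r^2 .$$
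Just after the last time before $t$ at which $\zeta\le0$, we have $\Xi\le1/4$. Lemma 4(i) therefore gives $\Xi_t\le19$.

Combining this with (16), (15) and (13),
$$\hat D_t\le\theta\big(b_t+\varphi(\zeta_t)\big)+2\tau+19\le\theta\big(L+\hat D_t+2\varepsilon_0+3\big)+2\tau+19 .$$
Now $\theta<1$, $\hat D_{t+1}\le\hat D_t+1/4$, and $\tau+\varepsilon_0\le C(\sqrt L+\varrho L)$. Hence
$$\max_{r<T}\hat D_r\le\frac\theta{1-\theta}L+C(\sqrt L+\varrho L).$$
By (13), $\sup_{r<T}h_r\le A(\gamma)L+C(\sqrt L+\varrho L)$. Substituting into (12) proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $u_0=\min\{1,\gamma/(1-\gamma)\}$, and define
$$\mathbf c_+=\gamma\mathbf e+\bar\gamma u_0\mathbf e_1,\qquad\mathbf c_-=\gamma\mathbf e-\bar\gamma\mathbf e_1,\qquad Q=\|\mathbf c_+\|^2\le1 .$$
For $\gamma\le1/2$ we have $Q=2\gamma^2/(1-\gamma)$ and $\mathbf c_-^\top\mathbf c_+=-\gamma$. For $\gamma\ge1/2$ we have $Q=1$ and $\mathbf c_-^\top\mathbf c_+=2\gamma^2-1$. In both cases
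$$\mathbf c_-^\top\mathbf c_+=-\theta Q .$$
Put $\chi=\min\{Q,\theta Q\}$. For $\varrho\le\chi/16$, define
$$Q'=Q-2\varrho,\qquad\delta'=(1-\theta)Q+4\varrho,\qquad\mathcal I(S)=\int_0^Se^{\delta'u}\,du .$$
Note that $|\delta'|\le5/4$.

**Lemma 7 (Two clusters).** *Take $K=1$ and $\bar{\mathbf v}=\mathbf 0$. Suppose that each training vector lies in the unit ball and within distance $\varrho$ of $\mathbf c_+$ (common) or of $\mathbf c_-$ (rare). Suppose that the rare fraction is at most $\varepsilon\le1/2$. If*
$$\kappa\varepsilon\left[1+\mathcal I\Big(\frac{\log(1+5\beta t)}{Q'}\Big)\right]\le\frac\chi{100},\tag{17}$$
*then $\mathbf a^\top\mathbf v_t\le-3\chi S_t/8$ for every $\mathbf a$ within distance $\varrho$ of $\mathbf c_-$.*

*Proof.* Let $\lambda_r^-$ be the total weight of the rare samples at time $r$, and let $W_r=\sum_{r'<r}\nu_{r'}\lambda^-_{r'}$. The iterate is within distance $\varrho S$ of $(S-W)\mathbf c_++W\mathbf c_-$, and $\|\mathbf v\|\le S$. Hence the logits $\ell_\pm$ of any vectors within distance $\varrho$ of $\mathbf c_\pm$ satisfy
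$$\ell_+\ge Q'S-2W,\qquad\ell_-\le-(\theta Q-2\varrho)S+2W,\qquad\ell_++\ell_-\le\delta'S+W.\tag{18}$$
We prove by induction on $r\le t$ that
$$W_r\le\min\{\tfrac12,\ \chi S_r/4\},\qquad e^{Q'S_r}\le1+5\beta r.\tag{19}$$
This holds at $r=0$.

At any time $r\le t$ where (19) holds, the common logits are nonnegative. By (1), (18) and (17),
$$\lambda_r^-\le8\kappa\varepsilon\,e^{\delta'S_r+W_r}\le14\kappa\varepsilon\,e^{\delta'S_r}\le\chi/4 .$$
The last step uses $e^{\delta'S}=1+\delta'\mathcal I(S)\le\frac54(1+\mathcal I(S))$.

The common samples therefore carry at least $3/4$ of $\Lambda_r$, and (18) gives $\Lambda_r\le4e^{-Q'S_r}$. Since $e^{Q'\nu}-1\le5\nu/4$ for $\nu\le1/4$,
$$e^{Q'S_{r+1}}-e^{Q'S_r}\le5\beta .$$
For $r<t$, summing the bounds on $\lambda^-$ gives $W_{r+1}\le\chi S_{r+1}/4$ and
$$W_{r+1}\le14e^{5/16}\kappa\varepsilon\,\mathcal I(S_{r+1})\le\tfrac15 .$$
This closes the induction. The conclusion follows from (18) and (19). ∎

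It remains to realize the two clusters by a causal chain.

**Example 8.** Let $M$ be large in terms of $d$, $\gamma$ and $\varrho$, with $M\ge4\sqrt d/\varrho$. Define the chain as follows.

- $x_1=-M$ with probability $\pi$ (the rare inputs), and $x_1=u_0M$ otherwise.
- $x_2,\dots,x_d$ are independent uniform signs, independent of $x_1$.
- $y=x_1+\epsilon$, with any independent centered noise satisfying $|\epsilon|\le1$.
- $\mathbf z=f(y)+\boldsymbol\xi$ is any descendant with $\|\mathbf z\|_\infty\le1$.

Take $R=M+2\sqrt d$ and $\|\mathbf s\|=\gamma R/\bar\gamma$.

*The data conditions.* The vector $\mathbf x-\mathbf z$ is within distance $2\sqrt d$ of $(x_1,0,\dots,0)$. So Condition B holds, and each normalized key difference lies within distance $4\sqrt d/M\le\varrho$ of its center $\mathbf c_\pm$.

Both $\mathbb E[y(x_1+z_1)]$ and $\mathbb E(x_1+z_1)^2$ equal $\mathbb Ex_1^2+O(M)$, and $\mathbb Ex_1^2\ge u_0^2M^2$. The other moments in Condition 1 are $O(M)$. Thus Condition 1 holds for large $M$. Condition 2′ holds because $|x_1|\ge u_0M$, while $z_1$, $\epsilon$ and the other coordinates are bounded by $1$.

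*Stage 1.* Suppose that $0<w_j\le w_1<1/4$ for all $j$. On every sample,
$$y-\hat y=(1-w_1^2/2)\,x_1+O(d).$$
For large $M$, it follows that
$$\frac{u_0^2M^2}3\le(y-\hat y)\frac{x_1+z_1}2\le M^2,\qquad\Big|(y-\hat y)\frac{x_j+z_j}2\Big|\le2M\le\frac{u_0^2M^2}3\quad(j\ge2).$$
Take $\eta\le M^{-2}$. Each step multiplies $w_1$ by a factor in $[1+\eta u_0^2M^2/3,\,2]$, and every other weight by a positive factor that is no larger. So Stage 1 terminates with $w_1\in[1/4,1/2]$ and $0<w_j\le w_1$.

For this head,
$$E_i=(1-w_1^2)x_1^i+O(d),\qquad G_i=w_1^2x_1^i+O(d).$$
Hence Condition A holds for large $M$ with $\kappa=3/(2u_0^2)$. No bound used so far depends on $\pi$.

*Stage 2.* Apply Lemma 7 with $\varepsilon=2\pi$, taking $c$ small in terms of $\gamma$. For $t\ge1$ we have $S_t>0$, so (17) implies $p^t<1/2$ on every rare input. We check (17) in each case.

(a) If $\gamma>1/3$, then $\delta'\ge(1-\theta)Q>0$ and $1+\mathcal I(S)\le(1+1/\delta')e^{\delta'S}$. So (17) holds whenever $1+5\beta t\le(c/\pi)^{Q'/\delta'}$. The exponent satisfies
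$$\frac{Q'}{\delta'}=\frac{Q-2\varrho}{(1-\theta)Q+4\varrho}\ge A(\gamma)-C\varrho .$$

(b) If $\gamma=1/3$, then $\delta'=4\varrho\le4\pi$. Thus $\mathcal I(S)\le2S$ for $S\le1/(8\pi)$, and (17) holds whenever $\log(1+5\beta t)\le c/\pi$.

(c) If $\gamma<1/3$, then $\theta>1$. For $\varrho\le(\theta-1)Q/8$ we have $\mathcal I\le2/((\theta-1)Q)$, so (17) holds for all $t$. Finally, $S_t\to\infty$, since a bounded clock would keep $\nu_t$ bounded below by (1). Hence $p^t\to0$ on every rare input. ∎
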